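# Plug-in Estimation as Dyson Brownian Motion: Simple and Composite Perturbations at the Scale of Individual Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral tests for stochastic block models replace the normalized adjacency matrix $A^*$ by a plug-in version $A^*+\Gamma$. Hu, Chen and Zhu showed that the cross term $\operatorname{tr}(A^*\Gamma)$ is negligible when only the means are estimated, but not when the variances are estimated as well. We ask what the cross term and the sum of squares $\operatorname{tr}\Gamma^2$ do to individual eigenvalues and eigenvectors.

For dense models with $K$ communities of comparable size, the cross term acts as a dilation. If $K\le n^{1/2-\tau}$, every eigenvalue is multiplied by $1+\operatorname{tr}(A^*\Gamma)/n$, up to an error of at most $Kn^{-3/2+o(1)}$. The sum of squares acts as a time. Although $\Gamma$ is a function of $A^*$, for $K\le n^{3/4}$ the rest of its local effect in the bulk is that of an independent Dyson Brownian motion run for time about $\operatorname{tr}\Gamma^2/n$.

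Consequently, there is a phase transition at $K\asymp n^{1/2}$. The average squared overlap of corresponding oracle and plug-in eigenvectors tends to one if $K=o(n^{1/2})$. It tends to zero if $n^{1/2}\ll K\le n^{3/4}$, and the overlaps then follow an explicit Cauchy profile.

## 1. Introduction

The stochastic block model [14] is a standard description of networks with communities. Its fit is often tested through the spectrum of a centered and scaled adjacency matrix, using the largest eigenvalue [5, 17] or a linear spectral statistic [22]. With known edge probabilities this matrix is a Wigner matrix $A^*$, and random matrix theory describes its spectrum down to single eigenvalues.

In practice the probabilities are estimated. Lei [17] showed that the largest eigenvalue keeps its limit law for $K=O(n^{1/6-\tau})$ communities, and the recent edge test of [23] has a similar range in dense models. Wang and Yao [21] studied linear statistics after estimated centering. Hu, Chen and Zhu [15] separated the simple perturbation $\Delta$, caused by estimating the means, from the composite perturbation $\tilde\Delta$, caused by also estimating the variances. For $K=o(n^{1/2})$ they proved that $\operatorname{tr}(A^*\Delta)$ vanishes, whereas $\operatorname{tr}(A^*\tilde\Delta)$ is asymptotically normal.

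These results concern the edge or sums over the whole spectrum. Bulk eigenvalues are about $1/n$ apart, which is much less than the norm of either perturbation. This paper determines what happens on that scale.

We first study the eigenvalues. The non-negligible cross term of [15] turns out to be a common dilation of the spectrum. Once it is removed, each eigenvalue agrees with its oracle counterpart to well below the spacing.

We next identify the remainder. The prediction that a generic perturbation acts locally like Dyson's Brownian motion [11] is familiar in physics; see [18] for parametric universality. Rigorous eigenvector results cover independent noise, for which the Cauchy profile is known [1, 4], and resampled entries [6]. The closest work is by Cipolloni, Erdős, Henheik and Kolupaiev [9]. For a Wigner matrix $W$ and deterministic traceless $D_1,D_2$, they show that individual bulk eigenvectors of $W+D_1$ and $W+D_2$ become orthogonal when $\operatorname{tr}(D_1-D_2)^2$ is large. These results do not apply here: our perturbation is computed from the matrix it perturbs, and in the composite case it rescales every entry.

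**Main contributions.** We prove a dilation formula that holds uniformly over all eigenvalues (Theorem 1). We show that both perturbations are locally equivalent to a dilation followed by independent Gaussian noise (Theorem 2). We then locate the threshold for consistency of the eigenvectors, with no logarithmic gap (Theorem 3).

Section 2 treats the eigenvalues and Section 3 states the Gaussian equivalence. Applications follow in Section 4 and a discussion in Section 5. The Appendix contains the proofs.

## 2. The Perturbation in the Oracle Eigenbasis

### 2.1 Definition

Let $A$ be the adjacency matrix of a stochastic block model with $n$ nodes and communities of sizes $n_1,\dots,n_K$. The pairs $e=\{i,j\}$, $i\ne j$, fall into $K(K+1)/2$ *blocks* according to the labels of their endpoints. Block $b$ contains $N_b$ pairs and has edge probability $B_b$. Its observed edge frequency is $\hat B_b$. For $e\in b$, put
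$$
A^*_e=\frac{A_e-B_b}{\sqrt{nB_b(1-B_b)}},\qquad
\bar A_e=\frac{A_e-\hat B_b}{\sqrt{nB_b(1-B_b)}},\qquad
\hat A_e=\frac{A_e-\hat B_b}{\sqrt{n\hat B_b(1-\hat B_b)}},
$$
with zero diagonals. Thus $\Delta=\bar A-A^*$ and $\tilde\Delta=\hat A-A^*$. We write $\Gamma$ for either one, and set $\Gamma=0$ on the negligible event that some $\hat B_b$ is $0$ or $1$.

The following assumptions hold throughout.

**Assumption 1.** For a constant $c_0>0$, all $B_b$ lie in $[c_0,1-c_0]$.

**Assumption 2.** For constants $c_1,c_2>0$, all $n_k$ lie in $[c_1n/K,\,c_2n/K]$.

We use the true labels. Convergence in probability or in law carries over to strongly consistent estimated labels, which is the setting of [15, 17].

Let $\lambda_a$ and $u_a$ be the ordered eigenvalues and orthonormal eigenvectors of $A^*$. Let $\hat\lambda_a$ and $\hat u_a$ be those of $A^*+\Gamma$. Denote the cross term by
$$\xi=\operatorname{tr}(A^*\Gamma),$$
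and the semicircle density on $[-2,2]$ by $\rho$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>n^\epsilon Y)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$.

### 2.2 Theoretical Properties

After its component along $A^*$ is removed, $\Gamma$ is spread evenly over the oracle eigenbasis.

**Lemma 1.** *If $K\le n^{1/2}$, then*
$$\max_{a,c}\Big|u_a^\top\Big(\Gamma-\frac{\xi}{n}A^*\Big)u_c\Big|\prec Kn^{-3/2}.$$

This order cannot be improved when $K\to\infty$, because the squares of these $n^2$ entries sum to order $K^2/n$. The lemma yields an expansion for every eigenvalue, in the bulk and at the edges.

**Theorem 1.** *If $K\le n^{1/2-\tau}$ for a fixed $\tau>0$, then*
$$\max_a\Big|\hat\lambda_a-\Big(1+\frac\xi n\Big)\lambda_a\Big|\prec Kn^{-3/2}.$$

Under the simple perturbation, $\xi=O_p(K^2/n)$ by [15, Corollary 1], so every eigenvalue moves by $o_p(1/n)$.

Under the composite perturbation, $\xi\to N(0,(L-1)/2)$ in distribution, where $L=\lim\sum_{i,j}\mathbb E(A^*_{ij})^4$ [15, Theorem 2]. The rescaled displacements $n(\hat\lambda_a-\lambda_a)$ equal $\xi\lambda_a+o_p(1)$. A single Gaussian variable therefore drives all of them.

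## 3. Gaussian Equivalence

### 3.1 Definition

We remove the dilation by matching total sums of squares. Define
$$
\sigma=\frac{\|A^*+\Gamma\|_F}{\|A^*\|_F},\qquad
t=\begin{cases}\dfrac{K(K+1)}{n^2},&\Gamma=\Delta,\\[2ex]
\dfrac{2}{n^2}\displaystyle\sum_b\frac1{4B_b(1-B_b)},&\Gamma=\tilde\Delta.\end{cases}
$$
When $K\to\infty$, the deterministic time $t$ is asymptotic to $\operatorname{tr}\Gamma^2/n$. We compare $(A^*+\Gamma)/\sigma$ with
$$A^*_t=\sqrt{1-t}\,A^*+\sqrt t\,W .$$
Here $W$ is an independent GOE matrix with $\mathbb EW_{ij}^2=(1+\delta_{ij})/n$.

The relevant spectral scale is $\eta_0=\max(t,1/n)$. For a real energy $E$ and nonreal $w,w'$, put $z=E+\eta_0w$ and $z'=E+\eta_0w'$. For a symmetric matrix $Y$, define
$$
S_E(Y;w,w')=\frac{\eta_0}{n}\operatorname{tr}\big[(A^*-z)^{-1}(Y-z')^{-1}\big],
$$
$$
T_E(Y;w)=\frac1{n\eta_0}\sum_a\big[\log(\lambda_a(Y)-z)-\log(\lambda_a-z)\big].
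$$
The statistic $S_E$ is the double Stieltjes transform of the squared eigenvector overlaps, placed at the corresponding pairs of eigenvalues. It records both local spectra together with the overlaps. The statistic $T_E$ records the difference of the two counting functions, and hence how the indices correspond.

### 3.2 Theoretical Properties

Fix finitely many of these statistics, with fixed values of $w,w'$. Let $F_E(Y)$ be a smooth real function $\Phi$ of them, whose derivatives of each positive order are bounded.

**Theorem 2.** *Let $K\le n^{3/4}$ and fix $\tau>0$. There is $c>0$ such that*
$$
\sup_{|E|\le2-\tau}\Big|\mathbb E\,F_E\big((A^*+\Gamma)/\sigma\big)-\mathbb E\,F_E(A^*_t)\Big|=O(n^{-c}).
$$

The theorem concerns the joint behavior of the oracle and plug-in matrices. It includes the critical case $K\asymp n^{1/2}$, where $t\asymp1/n$ is the microscopic time scale of Dyson Brownian motion.

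## 4. Applications

### 4.1 Linear Spectral Statistics

Summing the expansion in Theorem 1 gives the plug-in correction for a general test function.

**Corollary 1.** *If $K\le n^{1/2-\tau}$ and $f$ is continuously differentiable, then*
$$\operatorname{tr}f(A^*+\Gamma)=\operatorname{tr}f(A^*)+\xi\int xf'(x)\rho(x)\,dx+o_p(1).$$

The integral is $2$ for $f(x)=x^2$ and is zero for every odd $f$. This explains why the composite perturbation affects the quadratic statistic in [15] but not the cubic one.

### 4.2 Eigenvectors

Define the average overlap and the overlap profile by
$$
\Omega_n=\frac1n\sum_a(u_a^\top\hat u_a)^2,\qquad
\nu_n=\frac1n\sum_{a,c}(u_a^\top\hat u_c)^2\,\delta_{\left(\lambda_a,\ (\hat\lambda_c/\sigma-\lambda_a)/\eta_0\right)} .
$$

**Theorem 3.** *The following hold for both perturbations.*

*(i) If $K=o(n^{1/2})$, then, in probability,*
$$\Omega_n\to1,\qquad \frac1n\sum_a\min\{1,\ n|\hat\lambda_a-\sigma\lambda_a|\}\to0 .$$

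*(ii) If $K/n^{1/2}\to\infty$ and $K\le n^{3/4}$, then $\Omega_n\to0$ in probability. Moreover, $\mathbb E\nu_n$ converges weakly to the probability measure*
$$\frac{\rho(x)^2}{y^2+\pi^2\rho(x)^2}\,dx\,dy .$$

### 4.3 Comparison

The two perturb the eigenvectors at the same threshold order, but with different times. Their ratio, composite over simple, is the average over blocks of $1/\{4B_b(1-B_b)\}$. It is at least one, with equality only when every $B_b=1/2$. Above the threshold, estimating the variances widens the Cauchy profile by exactly this factor.

## 5. Discussion

The condition $K=o(n^{1/2})$ enters [15] as a sufficient condition for certain traces to vanish. Theorem 3 shows that it marks an actual transition in the matrix itself.

We treat only dense models with comparable community sizes. The restriction $K\le n^{3/4}$ comes from our bounds on higher derivatives, and we do not claim that it is necessary. Theorem 3 averages over indices and does not bound each overlap separately. Finally, for $K\gg n^{1/2}$, exact recovery of labels can be statistically possible while no efficient algorithm is known [8]. Part (ii) is therefore most directly relevant when labels are observed.

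## Appendix A. Auxiliary Lemmas

The proofs use cumulant expansions [16], Green function comparison [12], and the moment method of [13] for local laws. The bounds on matrix elements between eigenvectors are modeled on eigenstate thermalization [10] and equipartition [2].

Write $H=A^*$, $x_e=\sqrt n\,H_e$ and $\partial_e=\partial/\partial x_e$. For $e=\{i,j\}$, let $J_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. For a resolvent $G=(X-z)^{-1}$, put $|G|=(GG^*)^{1/2}$. The normalized trace is $\langle\cdot\rangle$, and $m$ is the Stieltjes transform of $\rho$. Constants $c,C>0$ may change between lines.

All quantities below have polynomially bounded moments, so $\prec$ bounds pass to expectations. A net makes them simultaneous in the spectral parameters.

**Lemma 2** ([3, Theorem 2.9]; [13, Theorem 1.9]). *Let $X$ be real symmetric with independent centered upper-triangular entries. Suppose $\mathbb EX_{ij}^2=(1+O(\delta_{ij}))/n$, and that the $\sqrt nX_{ij}$ are uniformly bounded in each $L^p$. Then $\|X\|=2+O_\prec(n^{-2/3})$. For deterministic unit vectors $p,q$ and fixed $\epsilon>0$,*
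$$p^\top G(z)q-m(z)\,p^\top q\prec(n\eta)^{-1/2},$$
*uniformly for $z=E+i\eta$ with $|E|\le10$ and $n^{-1+\epsilon}\le\eta\le10$.*

For any symmetric $X$ with $\|X\|\le3$, and for $|E|\le10$ and $\eta'\le\eta\le5$, scalar inequalities give
$$
|G(E+i\eta)|\le C\int_\eta^{10}\operatorname{Im}G(E+is)\frac{ds}s,\qquad
|G(E+i\eta')|\le\frac{\eta}{\eta'}|G(E+i\eta)|. \tag{1}
$$
For the matrices in Lemma 2 and $\eta\ge c/n$, it follows that
$$
p^\top|G|p\prec1,\qquad \operatorname{tr}|G|\prec n,\qquad \max_a|p^\top u_a(X)|\prec n^{-1/2}. \tag{2}
$$

**Lemma 3** (cumulant expansion; see [13, Lemma 2.4]). *Let $x$ be bounded and centered, with variance one and third moment $s$. For smooth $g$,*
$$\mathbb E[xg(x)]=\mathbb Eg'(x)+\tfrac s2\mathbb Eg''(x)+O(\sup|g'''|),$$
*with the supremum over a bounded interval.*

We also use the first-order form. By Taylor's formula, $\mathbb E[xg(x)]-\mathbb Eg'(x)$ is the integral of $g''$ against a bounded, compactly supported signed measure that does not depend on $g$.

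Taylor remainders move boundedly many $x_e$ by bounded amounts. For each matrix below, the resulting changes in the entries have absolute sum $O(n^{-1/2})$. The resolvent identity shows that our bounds on resolvent entries persist under such changes.

The next lemma has no $n^\epsilon$ losses. Part (a) is a weak form of estimates in [7], proved here for our entry distributions.

**Lemma 4.** *(a) Let $G$ be the resolvent of $X=A^*_s$, where $0\le s\le1/2$. Put $\mathsf P=1+z\langle G\rangle+\langle G\rangle^2$. Uniformly for $|E|\le2-\tau$ and $c/n\le\eta\le1$,*
$$\mathbb E|\langle G\rangle-m|^2\le C\,\mathbb E|\mathsf P|^2\le C(n\eta)^{-2}+o(1).$$

*(b) For fixed $\delta>0$, the expected number of pairs $a\ne c$ with $|\lambda_a-\lambda_c|\le\delta/n$ is at most $C\delta^2n$ for large $n$.*

*Proof.* (a) We have $\mathsf P=\langle XG\rangle+\langle G\rangle^2$. Lemma 3, Gaussian integration by parts and (2) give
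$$
\mathbb E|\mathsf P|^2=-\frac1n\mathbb E\big[\langle G^2\rangle\bar{\mathsf P}\big]
-\frac2{n^2}\mathbb E\big[(\bar z+2\langle\bar G\rangle)\langle G\bar G^2\rangle\big]+O(n^{-1/3}).
$$
Now use $\langle|G|^2\rangle=\operatorname{Im}\langle G\rangle/\eta$, the bound $|\langle G\rangle|\le C(1+|\mathsf P|^{1/2})$, and Young's inequality. This proves the second inequality. For the first, note that
$$\mathsf P=(\langle G\rangle-m)(\langle G\rangle-1/m), \tag{3}$$
and that the second factor has imaginary part at least $c$.

(b) Put $\eta=\delta/n$, $\phi(y)=\frac12\log(y^2+\eta^2)$ and $f(H)=\sum_{a\ne c}\phi(\lambda_a-\lambda_c)$. By the Poisson formula, the derivative of $f$ in a direction $Z$ is
$$\nabla_Zf=-\frac{2n}\pi\int_{\mathbb R}\operatorname{Im}\operatorname{tr}(GZ)\,\operatorname{Re}\langle G\rangle\,dE,\qquad G=(H-E-i\eta/2)^{-1}.$$
All derivatives of $f$ in entry directions are therefore $O_\prec(n)$. Lemma 3 gives $\mathbb E\mathcal Lf\prec n^{3/2}$, where
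$$\mathcal L=\frac1n\Big(\sum_e\nabla_{J_e}^2+2\sum_i\nabla_{\mathbf e_i\mathbf e_i^\top}^2\Big)-\nabla_H .$$
On functions of the eigenvalues, this is Dyson's generator
$$\mathcal L=\frac2n\Big(\sum_a\partial_{\lambda_a}^2+\sum_{a\ne c}\frac{\partial_{\lambda_a}}{\lambda_a-\lambda_c}\Big)-\sum_a\lambda_a\partial_{\lambda_a}.$$
Consider three distinct indices with cyclic eigenvalue differences $y_1,y_2,y_3$. Their joint contribution to $\mathcal Lf$ is
$$\frac4n\cdot\frac{\frac12\eta^2\sum_jy_j^2+3\eta^4}{\prod_j(y_j^2+\eta^2)}\ge0 .$$
Since $\phi''+\phi'/y=2\eta^2/(y^2+\eta^2)^2$ and $y\phi'\le1$, we obtain
$$\mathcal Lf\ge\frac8n\sum_{a\ne c}\frac{\eta^2}{((\lambda_a-\lambda_c)^2+\eta^2)^2}-n^2 .$$
This extends to multiple eigenvalues by continuity. Each pair within distance $\eta$ contributes at least $2n/\delta^2$, which proves (b). $\square$

## Appendix B. Proofs

Put $\ell=n/K$, so that $N_b\asymp\ell^2$. Let $\operatorname{av}_{e\in b}$, $\operatorname{av}_e$ and $\operatorname{av}_b$ denote averages over a block, over all pairs and over all blocks. In a sum over $e$, the letter $b$ denotes the block containing $e$. Define
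$$
\bar x_b=\operatorname{av}_{e\in b}x_e,\quad \zeta_b=N_b^{1/2}\bar x_b,\quad
\bar J_b=\operatorname{av}_{e\in b}J_e,\quad J_b=N_b^{1/2}\bar J_b,\quad s_b=\frac{1-2B_b}{\sqrt{B_b(1-B_b)}} .
$$
Then $x_e^2=1+s_bx_e$ and $\mathbb Ex_e^3=s_b$. Let $\theta_k$ be the unit indicator vector of community $k$. For a block joining different communities $k,l$, we have $J_b=\theta_k\theta_l^\top+\theta_l\theta_k^\top$. Every $J_b$ has bounded trace norm.

As in [15], $H+\Gamma=(1+\alpha)\circ\bar A$, where $\circ$ is the entrywise product and $\alpha$ is constant on blocks. In the simple case $\alpha_b=0$. In the composite case,
$$\alpha_b=(1+s_b\bar x_b-\bar x_b^2)^{-1/2}-1.$$
Outside a fixed neighborhood of zero, we modify this function of $\bar x_b$ so that it and its derivatives are bounded. This changes $\Gamma$ with probability $O(n^{-D})$ for every $D$.

Put $r_b=\alpha_b'(0)$, which is $0$ or $-s_b/2$. Also put $\bar\alpha=\operatorname{av}_e\alpha_b$ and $\omega_b=\alpha_b-\bar\alpha$. Then $t=2n^{-2}\sum_b(1+r_b^2)$, and Hoeffding's inequality gives
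$$
\zeta_b\prec1,\qquad \alpha_b=r_b\bar x_b+O_\prec(\ell^{-2}),\qquad \bar\alpha\prec\eta_0,\qquad \operatorname{tr}H^2=n+O_\prec(1). \tag{4}
$$

### B.1 Proof of Lemma 1

Here $\ell\ge n^{1/2}$, and all resolvents are those of $H$ at points of $[-3,3]\pm i/n$. Call a random matrix $Z$ *flat* if $\max_{a,c}|u_a^\top Zu_c|\prec1/n$.

By (2), the matrices $J_e$ and $J_b$ are flat, and the trace of an alternating product of resolvents and flat matrices is $O_\prec(1)$. Conversely, a symmetric $Z$ is flat if $\operatorname{tr}(G_1ZG_2Z)\prec1$, because
$$n^2(u_a^\top Zu_c)^2\le\operatorname{tr}\big[\operatorname{Im}G(\lambda_a+i/n)\,Z\operatorname{Im}G(\lambda_c+i/n)\,Z\big].$$
With $U_b=N_b^{1/2}(\operatorname{av}_{e\in b}-\operatorname{av}_e)\,x_eJ_e$, we have
$$\Gamma-\bar\alpha H=n^{-1/2}\sum_b\big\{N_b^{1/2}\alpha_bU_b-(1+\alpha_b)\zeta_bJ_b\big\}. \tag{5}$$

*Step 1: $U_b$ is flat.* Fix $k=4p$. For $j\le k$, independently draw $e_j$ uniformly from $b$ and $e_j'$ uniformly from all pairs. Then $\mathbb E|\operatorname{tr}(G_1U_bG_2U_b)|^{2p}$ is $N_b^{k/2}$ times the average, over these draws, of the alternating sum
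$$\sum_{f_j\in\{e_j,e_j'\}}\pm\,\mathbb E\big[x_{f_1}\cdots x_{f_k}\,g_{f_1\dots f_k}\big].$$
Here $g$ is a polynomial in resolvent entries at the endpoints of the $f_j$. Its derivatives of order $d$ in $x$ are $O_\prec(n^{-d/2})$. It suffices to gain a factor $\ell^{-1}$ for each $j$.

Taylor's formula provides the following gains. They multiply over distinct coordinates.

- A factor $x_f$ that occurs once gains $n^{-1/2}$.
- Integrating a coordinate absent from the monomial against a difference of two bounded, centered, unit-variance laws gains $n^{-3/2}$.
- Integrating a factor $x_f$ that occurs once against such a difference gains $n^{-1}$.

Put $V_j=e_j\cup e_j'$, and join two indices if their vertex sets meet. A prescribed set of $q\ge2$ indices is connected with probability $O(\ell^{-(q-1)})$. If two of its indices must also have drawn a common pair, the probability is $O(\ell^{-q})$. Otherwise its $q$ factors each occur once and gain $n^{-q/2}\le\ell^{-1}$. In both cases the component gains $\ell^{-q}$.

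For an isolated index $j$, choose a permutation of $V_j$ taking $e_j$ to $e_j'$. Replacing $e_j$ by $e_j'$ in the integrand is the same as keeping the integrand and relabeling the laws of the entries that touch $V_j$. Telescope this difference of product measures. It consists of $O(n)$ terms gaining $n^{-3/2}n^{-1/2}$, and one term, at $e_j$, gaining $n^{-1}$. The total gain is $n^{-1}\le\ell^{-1}$.

These telescopings involve disjoint coordinates, except for the boundedly many pairs that join two isolated sets. Write the law of each such pair as its original law plus a difference, and expand. A difference gains $n^{-3/2}$. This supplies the extra $n^{-1/2}$ for both indices it touches, so no cancellation is needed for them. Telescope over the remaining isolated indices. Hence every fixed moment is $O_\prec(1)$, and $U_b$ is flat.

*Step 2: summing over blocks.* Put $R_1=\sum_b\zeta_b(r_bU_b-J_b)$. Expand $\mathbb E|\operatorname{tr}(G_1R_1G_2R_1)|^{2p}$ into terms $\mathbb E[\zeta_{b_1}\cdots\zeta_{b_k}g]$. By flatness, $g\prec1$.

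Consider the derivatives $\partial_e$ and $\partial_b=N_b^{-1/2}\sum_{e\in b}\partial_e$. Each inserts $n^{-1/2}$ times a flat matrix, or replaces some $U_{b'}$ by $O(\ell^{-1})$ times a flat matrix. Each therefore gains $n^{-1/2}$.

If a block $b$ occurs once, the first-order form of Lemma 3 replaces $\zeta_b$ by $\partial_b$ plus $N_b^{-1/2}$ times $N_b$ second-derivative terms. This gains
$$C(n^{-1/2}+\ell/n)\le C/K,$$
and it can be repeated for other blocks. There are $O(K^{k+s})$ tuples in which $s$ blocks occur once. The moment is thus $O_\prec(K^k)$, so $R_1/K$ is flat.

By (4), the difference between (5) and $n^{-1/2}R_1$ has eigenbasis entries $O_\prec(K^2\ell^{-1}n^{-3/2})$. Since $K\le\ell$, we get $u_a^\top(\Gamma-\bar\alpha H)u_c\prec Kn^{-3/2}$. Finally, $\xi=\sum_a\lambda_au_a^\top\Gamma u_a$ and (4) give $\xi/n-\bar\alpha\prec Kn^{-3/2}$. $\square$

### B.2 Proofs of Theorem 1 and Corollary 1

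Write $H+\Gamma=H'+R$, where $H'=(1+\xi/n)H$ has eigenvalues $\lambda'_a$. Fix $0<\epsilon<\tau$, and put
$$\delta=n^\epsilon Kn^{-3/2}\le1/n,\qquad M_a=|H'-\lambda_a'|+\delta .$$
By (2), $\operatorname{tr}M_a^{-1}\prec1/\delta$. Lemma 1 then gives $\|M_a^{-1/2}RM_a^{-1/2}\|_F\prec n^{-\epsilon}$. Thus, with probability $1-O(n^{-D})$,
$$H'-M_a/2\le H+\Gamma\le H'+M_a/2\qquad\text{for all }a .$$
The functions $x\pm(|x-\lambda_a'|+\delta)/2$ are increasing. Weyl's inequality therefore gives $|\hat\lambda_a-\lambda_a'|\le\delta/2$, which proves Theorem 1.

The errors sum to $O_\prec(K/\sqrt n)$, and $\xi=O_p(1)$. Uniform continuity of $f'$ on $[-3,3]$ and the semicircle law prove Corollary 1. $\square$

### B.3 Proof of Theorem 2

Put $v_b=1+s_b\bar x_b-\bar x_b^2$. Since $\bar A$ has zero block sums,
$$
\xi=\frac2n\sum_b(N_b\alpha_bv_b-\zeta_b^2),\qquad
\operatorname{tr}\Gamma^2=\frac2n\sum_b(N_b\alpha_b^2v_b+\zeta_b^2),\qquad
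\sigma^2=1+\frac{2\xi+\operatorname{tr}\Gamma^2}{\operatorname{tr}H^2}. \tag{6}
$$

First suppose $K\le n^{1/4}$. Then $\sigma=1+\xi/n+O_\prec(K^2/n^2)$. By Lemma 1 and Gaussian tails, both matrices in the theorem have the form $H+R$ with $u_a^\top Ru_c\prec n^{-5/4}$. Hence $\||G|^{1/2}R|G|^{1/2}\|\prec n^{-1/4}$. A Neumann series for $S_E$, and the argument of Section B.2 for $T_E$, show that both statistics differ from their values at $Y=H$ by $O_\prec(n^{-1/4})$. This proves the theorem in this range.

From now on $n^{1/4}\le K\le n^{3/4}$. Put $\varepsilon=\eta_0^{1/2}$ and $\beta=1/(n\eta_0)\le1$. We will repeatedly use
$$\varepsilon\asymp\ell^{-1}+n^{-1/2}\le2n^{-1/4},\qquad \ell^{-2}\le n^{-1/2},\qquad n\varepsilon^2\beta=1 .$$

#### Step 1: interpolation

Define
$$t_0=\frac2{n^2}\sum_b(1-s_br_b),\qquad R=t_0H+\Delta+\omega\circ\bar A .$$
The norm bound for a $K\times K$ sub-Gaussian matrix [20] gives $\|\Delta\|\prec(K/n)^{1/2}$. Given the block means, the blocks of $\alpha\circ\bar A$ are independent and centered, with norms $O_\prec(n^{-1/2})$. The matrix Bernstein inequality [19] gives $\|\alpha\circ\bar A\|\prec(K/n)^{1/2}$ as well.

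A sum of the independent variables $\zeta_b^2-1$ with bounded weights is $O_\prec(K)$. Thus (4) and (6) give $\sigma=1+\bar\alpha-t_0+t/2+O_\prec(\eta_0n^{-1/4})$. Consequently,
$$\big\|(H+\Gamma)/\sigma-\sqrt{1-t}\,H-R\big\|\prec\eta_0n^{-1/8}. \tag{7}$$
For $0\le\vartheta\le\pi/2$, put $\mu=\sin\vartheta$ and
$$Y=\sqrt{1-t}\,H+\mu R+\sqrt t\cos\vartheta\;W,\qquad F=F_E(Y).$$
By the bound (9) proved below, the error (7) changes the statistics by $O_\prec(n^{-1/8})$. It remains to show that $d\,\mathbb EF/d\vartheta=O(n^{-c})$.

#### Step 2: derivatives

For a function of $(H,Y)$, let $\nabla_Z$ be the derivative when both arguments move in direction $Z$. Let $D_Z$ be the derivative when only $Y$ moves. Write $\nabla_e$ and $D_e$ when $Z=J_e$. The chain rule gives
$$
\sqrt n\,\partial_e=\nabla_e+(\kappa+\mu\omega_b)D_e-\mu(1+\omega_b)D_{\bar J_b}+\mu\alpha_b'D_{V_b}, \tag{8}
$$
where
$$\kappa=\sqrt{1-t}-1+\mu t_0=O(\varepsilon^2),\qquad V_b=(\operatorname{av}_{f\in b}-\operatorname{av}_f)\,\sqrt n\,\bar A_fJ_f .$$
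A derivative of $Y$ of order $d\ge1$ in $x$ has entries with absolute sum $O(n^{-1/2}\ell^{-2(d-1)})$, which is $O(n^{-d/2})$.

Call a deterministic unit vector *admissible* if it has at most $n^{1/8}\ell$ nonzero coordinates. Such a vector satisfies $\varepsilon\|p\|_1\le Cn^{-1/16}$. A *bounded combination* is a linear combination with deterministic coefficients of bounded absolute sum. An *admissible direction* is a bounded combination of matrices $pq^\top+qp^\top$ with $p,q$ admissible. Examples are $J_e$ and $J_b$.

A *chain* is either a resolvent of $H$ or $Y$, or a product $\eta_0^{j-1}G_1\cdots G_j$ of two or three such resolvents at points $E+\eta_0w$. Let $\mathcal G$ consist of bounded combinations of products of boundedly many entries $p^\top Mq$, where $M$ is a chain and $p,q$ are admissible. A product may also contain a positive-order derivative of $\Phi$, evaluated at the statistics.

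The class $\mathcal G$ is closed under derivatives in admissible directions. For such a direction $Z$, the derivatives of $S_E$ and $T_E$ are sums of terms $\pm\beta\operatorname{tr}(ZM)$. Hence $D_ZF$ and $\nabla_ZF$ belong to $\beta\mathcal G$.

Suppose for the moment that the resolvents involved satisfy
$$p^\top|G|p\prec1\qquad\text{for admissible }p. \tag{9}$$
Then each $g\in\mathcal G$ has derivatives of order $d\ge0$ in $x$ that are $O_\prec(n^{-d/2})$.

For $g_f\in\mathcal G$, expand the $2k$th absolute moment of $\operatorname{av}_{f\in b}x_fg_f$. Tuples in which $s$ pairs occur once form a fraction $O(\ell^{-(2k-s)})$, and their expectations are $O_\prec(n^{-s/2})$. The average is therefore $O_\prec(\varepsilon)$, and so is the average over all pairs. It follows that $D_{V_b}g\prec\varepsilon$. By (8),
$$
\partial_eg=n^{-1/2}\nabla_eg+O_\prec(n^{-1/2}\varepsilon),\qquad
\partial_e^2g=n^{-1}\nabla_e^2g+O_\prec(n^{-1/2}\varepsilon^2). \tag{10}
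$$

We claim that, for $X\in\{H,Y\}$, admissible $p$ and $h_i\in\mathcal G$,
$$
\mathbb E\sum_i(Xp)_ih_i=\frac1n\sum_i\mathbb E\,\nabla_{p\mathbf e_i^\top+\mathbf e_ip^\top}h_i+O_\prec(n^{-1/16}). \tag{11}
$$
Put $g_e=p_ih_j+p_jh_i$ for $e=\{i,j\}$, and $\bar g_b=\operatorname{av}_{e\in b}g_e$. For $X=Y$, the non-Gaussian part of the sum is
$$n^{-1/2}\sum_ex_e\big\{(1+\kappa)g_e-\mu\bar g_b+\mu\omega_b(g_e-\bar g_b)\big\}.$$
Apply the first-order form of Lemma 3. The derivative of $\omega_b$ cancels within each block. The term $\bar g_b$ gains a factor $\varepsilon$, since the average of $\nabla_e$ over $b$ is $N_b^{-1/2}\nabla_{J_b}$. By (10), everything except $n^{-1}\sum_e\mathbb E\nabla_eg_e$ totals $O_\prec(\varepsilon\|p\|_1)$. The same bound covers the missing diagonal terms and, after integration by parts, the Gaussian part. This proves (11). For $X=H$, only $g_e$ appears in the braces.

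#### Step 3: a local law for $Y$

For $H$, the bound (9) follows from (2). We now prove it for $Y$. Fix $\epsilon>0$, and take $|\operatorname{Re}z|\le2-\tau/2$ and $n^{-1+\epsilon}\le\eta=\operatorname{Im}z\le10$. Suppose only that $p^\top|G(z)|p\prec n^\delta$ for admissible $p$, where $\delta$ is small in terms of $\epsilon$. The estimates of Step 2 then hold with extra factors $n^{C\delta}$.

For admissible $p,q$, set
$$\mathsf P=p^\top YGq+\langle G\rangle p^\top Gq=p^\top q+(z+\langle G\rangle)\,p^\top Gq .$$
Apply (11) with $h_i=(Gq)_i\mathsf P^{k-1}\bar{\mathsf P}^k$. Its proof differentiates $h_i$ at most twice, and moving one $x_e$ changes $\mathsf P$ by less than $n^{-1/4}$.

In the main term, differentiating $(Gq)_i$ produces $-\langle G\rangle p^\top Gq-n^{-1}p^\top G^2q$. Differentiating the other factors leaves $n^{-1}\sum_i|(Gq)_i|$, which is $O_\prec(n^{\delta}(n\eta)^{-1/2})$. Therefore
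$$\mathbb E|\mathsf P|^{2k}\prec n^{C\delta}\big(n^{-1/16}+(n\eta)^{-1/2}\big)\,\mathbb E(|\mathsf P|+n^{-1/4})^{2k-3},$$
with $C$ independent of $k$. Hölder's inequality gives $\mathsf P\prec n^{-c}$, where $c=c(\epsilon)>0$. Average over $p=q=\mathbf e_i$ and use (3). This gives
$$\langle G\rangle-m\prec n^{-c},\qquad\text{and then}\qquad p^\top Gq-m\,p^\top q\prec n^{-c}. \tag{12}$$

The hypothesis is trivial for $\eta\ge1$. By (1), the conclusion at all heights at least $n^\delta\eta$ implies the hypothesis at height $\eta$. Finitely many iterations prove (12) down to $n^{-1+\epsilon}$. Since $\epsilon$ is arbitrary, (1) gives (9) for all $\eta\ge c/n$.

#### Step 4: replacing block averages by global averages

Let $Q$ be one of the matrices
$$\frac1{n_k}\sum_{i\text{ in community }k}\mathbf e_i\mathbf e_i^\top-\frac In,\qquad \frac1K\sum_k\theta_k\theta_k^\top-\frac In .$$
It is traceless, has norm $O(n^{-1/4})$, and is a bounded combination of matrices $pp^\top$ with $p$ admissible. Let $\Theta$ denote the largest value of $\||G_1|^{1/2}Q|G_2|^{1/2}\|_F$ among the resolvents in a given expression.

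Put $\eta_*=n^{-1+\epsilon}$. Let $\mathsf q$ be the supremum of
$$\mathbb E|\operatorname{tr}QG_1|^2+|\mathbb E\operatorname{tr}(G_1QG_2Q)|$$
over resolvents of $H$ or $Y$ in the domain of (12) and its conjugate. By (1), $\mathbb E\Theta^2\prec\mathsf q+n^{-1}$.

Use $zG=XG-I$ and (11). With $\mathsf T=\operatorname{tr}QG$, we obtain
$$
\mathbb E\big[(z+\langle G\rangle)|\mathsf T|^2\big]
=-\mathbb E\big[\langle QG^2\rangle\bar{\mathsf T}+2\langle QG\bar GQ\bar G\rangle\big]+O_\prec(n^{-1/16}).
$$
Since $\operatorname{tr}(QG_2Q)\prec n^{-1/4}$, we similarly obtain
$$
\begin{aligned}
\mathbb E\big[(z_1+\langle G_1\rangle)\operatorname{tr}(G_1QG_2Q)\big]
=-\mathbb E\big[&\langle G_1QG_2\rangle\operatorname{tr}(QG_2)+\langle G_1^2QG_2Q\rangle\\
&+\langle G_2G_1QG_2Q\rangle\big]+O_\prec(n^{-1/16}).
\end{aligned}
$$
By Cauchy–Schwarz and (9), each normalized trace on the right containing one $Q$ is $O_\prec(\Theta(n\eta_*)^{-1/2})$. Each containing two is at most $\Theta^2/(n\eta_*)$. Using (12) and $|z+m|\ge1$, we get $\mathsf q\prec n^{-c}\mathsf q+n^{-1/16}$. Thus $\mathsf q\prec n^{-1/16}$.

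If $\eta_0$ lies below this domain, (1) and the resolvent identity transfer the bounds at a cost $n^{C\epsilon}$. At the points $E+\eta_0w$, we therefore have
$$\mathbb E\Theta^2+\mathbb E|\operatorname{tr}QG|^2\prec n^{-1/16}. \tag{13}$$

We also need $\mathbb E|\operatorname{tr}QM|^2=O(n^{-c})$ for longer chains $M$. If $n\eta_0\le n^{1/32}$, this follows from $\operatorname{tr}QM\prec\Theta(n\eta_0)^{1/2}$. Otherwise, repeat the first calculation with $\mathsf T=\operatorname{tr}QM$. Write $M_{r:s}=\eta_0^{s-r}G_r\cdots G_s$ and $M=M_{1:j}$. Since $n^{-1/2}\|Mp\|\prec\beta^{1/2}$, the result is
$$
\mathbb E\big[(z_1+\langle G_1\rangle)|\mathsf T|^2\big]
=-\sum_{r=2}^j\mathbb E\big[\langle M_{1:r}\rangle\operatorname{tr}(QM_{r:j})\bar{\mathsf T}\big]+O_\prec(\beta^{1/2}+n^{-1/16}).
$$
The claim follows from (12) by induction on $j$.

Now let $g\in\mathcal G$ or $g=F/\beta$. Let $g[Z]$ denote any of $\nabla_Z^2g$, $\nabla_ZD_Zg$ and $D_Z^2g$. For $Z=pq^\top+qp^\top$, each term of $g[Z]$ contains $p$ exactly twice. Replacing $pp^\top$ by $Q$ creates either a factor $\operatorname{tr}QM$, or an entry of $M_1QM_2$, which is $O_\prec(\Theta)$. Apply this first to $p$ and then to $q$. Diagonal terms form a fraction $O(n^{-1/4})$ of each average, so
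$$
\mathbb E\big|\operatorname{av}_{e\in b}g[J_e]-\operatorname{av}_eg[J_e]\big|
+\mathbb E\big|\operatorname{av}_bg[J_b]-\operatorname{av}_eg[J_e]\big|=O(n^{-c}). \tag{14}
$$

We record two consequences for $g\in\mathcal G$. Applying Lemma 3 to the variables $x_f$ in $V_b$, and using (10), gives
$$\mathbb E[\alpha_b'D_{V_b}g]=n^{-1/2}\,\mathbb E\big[\alpha'_b(\operatorname{av}_{f\in b}-\operatorname{av}_f)\nabla_fD_fg\big]+O_\prec(\varepsilon^2)=O(\varepsilon n^{-c}).$$
Next average (8) over $e\in b$. The second-order form of Lemma 3, together with (10) and (14), gives
$$
\mathbb E[\bar x_bg]=n^{-1/2}\,\mathbb E(\nabla_{\bar J_b}-\mu D_{\bar J_b})g
+\frac{s_b}{2n}\,\mathbb E\operatorname{av}_e\nabla_e^2g+O(\varepsilon n^{-1/2-c}). \tag{15}
$$
In particular, $\mathbb E[\omega_bg]\prec\varepsilon^2$ by (4).

#### Step 5: the three components of $R$

Put
$$\mathcal A=\mathbb E\operatorname{av}_e\nabla_eD_eF,\qquad \mathcal B=\mathbb E\operatorname{av}_eD_e^2F,$$
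and write $\approx$ for equality up to $O(n^{-c})$.

*The dilation.* Lemma 3 and (10) give
$$t_0\,\mathbb ED_HF\approx\tfrac12nt_0\,\mathcal A. \tag{16}$$

*The simple perturbation.* We have $\mathbb ED_\Delta F=-n^{-1/2}\sum_bN_b^{1/2}\mathbb E[\bar x_bD_{J_b}F]$. Apply (15) with $g=D_{J_b}F/\beta$. The total weight is $O(n^{-1/2}K^2\ell\beta)=O(\sqrt n/\varepsilon)$, so the error term is negligible.

The term containing $s_b$ is at most $O_\prec(1)$ in total, and we need a further gain. Blocks within a community form a fraction $O(1/K)$ and may be omitted. Split the communities into groups $\mathcal I$ of size comparable to $n^{1/10}$. For fixed $k$, the vector
$$\sum_{l\in\mathcal I,\ l\ne k}s_{\{k,l\}}(n_l/\ell)^{1/2}\theta_l$$
is $O(|\mathcal I|^{1/2})$ times an admissible vector. By linearity in the direction $J_b$, this gains $n^{-1/20}$. Applying (14) to the remaining term of (15) gives
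$$\mathbb ED_\Delta F\approx-\frac1n\sum_b(\mathcal A-\mu\mathcal B). \tag{17}$$

*The bias term.* Put $h_e=(D_e-D_{\bar J_b})F$. Then $\sum_{e\in b}h_e=0$ identically, and
$$\mathbb ED_{\omega\circ\bar A}F=n^{-1/2}\sum_e\mathbb E[x_e\omega_bh_e].$$
Apply Lemma 3 to second order. The remainder is $O_\prec(\beta\ell^{-1}+\beta\sqrt n\,\ell^{-2})$.

The terms in which all derivatives fall on $\omega_b$ cancel within blocks. In the first-order term, so do the last two operators in (8). The contributions of $\kappa$ and of $D_{\bar J_b}F$ to that term are $O_\prec(n\varepsilon^3\beta)$. What remains is $\mathbb E(I_1+I_2+I_3+I_4)$, where
$$
\begin{aligned}
I_1&=\frac1n\sum_e\omega_b\nabla_eD_eF,&
I_2&=\frac\mu n\sum_e\omega_b^2D_e^2F,\\
I_3&=\frac1{\sqrt n}\sum_es_b(\partial_e\omega_b)(\partial_eh_e),\qquad&
I_4&=\frac1{2\sqrt n}\sum_es_b\omega_b\,\partial_e^2h_e .
\end{aligned}
$$

For $I_1$, the definition of $\omega_b$ gives
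$$I_1=\frac1n\sum_bN_b\alpha_bk_b,\qquad k_b=(\operatorname{av}_{e\in b}-\operatorname{av}_e)\nabla_eD_eF .$$
By (14), $k_b$ and its derivatives in admissible directions have $L^1$ norm $O(\beta n^{-c})$. Hence (4) and (15) give $\mathbb E[\alpha_bk_b]=O(\varepsilon^2\beta n^{-c})$, and $\mathbb EI_1\approx0$.

For $I_2$, we have $N_b\omega_b^2\prec1$ and $\sum_bN_b\omega_b^2=\sum_br_b^2+O_\prec(K^2n^{-1/4})$. By (14),
$$\mathbb EI_2\approx\frac\mu n\sum_br_b^2\,\mathcal B .$$

For $I_3$, we have $N_b\partial_e\omega_b=r_b+O_\prec(n^{-1/4})$. By (10) and (14),
$$\mathbb EI_3\approx\frac1n\sum_bs_br_b\,\mathcal A .$$

Finally, (10) and $\mathbb E[\omega_bg]\prec\varepsilon^2$ give $\mathbb EI_4\prec\sqrt n\,\varepsilon^2\beta+n\varepsilon^3\beta$, so $\mathbb EI_4\approx0$.

Add these estimates to (16) and (17). The coefficient of $\mathcal A$ vanishes by the choice of $t_0$, and
$$\mathbb ED_RF\approx\frac\mu n\sum_b(1+r_b^2)\,\mathcal B=\tfrac12\mu nt\,\mathcal B .$$
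Gaussian integration by parts gives $\sqrt t\,\mathbb ED_WF\approx\frac12nt\cos\vartheta\,\mathcal B$. Therefore
$$\frac{d}{d\vartheta}\mathbb EF=\cos\vartheta\,\mathbb ED_RF-\mu\sqrt t\,\mathbb ED_WF\approx0 .$$
All bounds are uniform in $\vartheta$ and $E$. $\square$

### B.4 Proof of Theorem 3

Let $\iota=\lim t/\eta_0$, which is $0$ in case (i) and $1$ in case (ii). In both cases $t/(n\eta_0^2)\to0$. Keep the notation $\beta=1/(n\eta_0)$.

*Step 1: the overlap profile.* Let $G=(H-z)^{-1}$, $G'=(A^*_t-z')^{-1}$ and $S=S_E(A^*_t;w,w')$. We have the identity
$$\sqrt t\,\langle GWG'\rangle=(z'-\sqrt{1-t}\,z)\langle GG'\rangle+\langle G\rangle-\sqrt{1-t}\,\langle G'\rangle .$$
By Gaussian integration by parts, the left side has expectation
$$-t\,\mathbb E\big[\langle G'\rangle\langle GG'\rangle+n^{-1}\langle GG'^2\rangle\big].$$
Cauchy–Schwarz bounds both $|S|$ and $\eta_0^2|\langle GG'^2\rangle|$ by $C(|\langle G\rangle|+|\langle G'\rangle|)$. This is bounded in $L^2$ by Lemma 4(a). Hence
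$$
\mathbb E\Big[\Big\{w'-w+\frac t{\eta_0}\Big(\frac E2+\langle G'\rangle\Big)\Big\}S\Big]=\mathbb E\big[\langle G'\rangle-\langle G\rangle\big]+o(1). \tag{18}
$$

Take $w=\pm i$, $\operatorname{Im}w'\ge2$, and a smooth $\chi\ge0$ with compact support in $(-2,2)$. Recall that $m(E\pm i0)=-E/2\pm i\pi\rho(E)$. In case (ii), Lemma 4(a) replaces the normalized traces in (18) by these values. In case (i), the term containing $t/\eta_0$ vanishes, and the semicircle law evaluates the right side after integration against $\chi$. In both cases,
$$
\frac1{2\pi i}\int\chi(E)\,\mathbb E\big[S_E(A^*_t;i,w')-S_E(A^*_t;-i,w')\big]dE
\longrightarrow-\int\frac{\chi(E)\rho(E)\,dE}{w'+i+i\iota\pi\rho(E)} .
$$

By Theorem 2, the same limit holds for $(H+\Gamma)/\sigma$. For that matrix, the Poisson formula shows that the left side equals
$$\mathbb E\int\frac{\chi(x)}{y-w'-i}\,\nu_n(dx,dy)+o(1).$$
Convergence of Stieltjes transforms now identifies the limit of $\mathbb E\nu_n$. It is $\rho(x)\,dx\otimes\delta_0$ in case (i), and the stated Cauchy mixture in case (ii). Each has total mass one, so the convergence is weak.

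*Step 2: matching indices.* Put $f(s)=\sum_a\log(\lambda_a(A^*_s)-z)$, and let $\mathbb E_W$ denote expectation given $H$. With $G$ and $\mathsf P$ as in Lemma 4(a), Gaussian integration by parts gives
$$\frac d{ds}\mathbb E_Wf(s)=-\frac n{2(1-s)}\,\mathbb E_W\big[\mathsf P+n^{-1}\langle G^2\rangle\big].$$
The Gaussian Poincaré inequality bounds the expected conditional variance of $f(t)$ by $Ct/\eta_0$. Together with Lemma 4(a), this yields
$$\mathbb E|T_E(A^*_t;w)|\le C\frac t{\eta_0}(\beta+o(1))+C\beta\Big(\frac t{\eta_0}\Big)^{1/2}\longrightarrow0$$
in both cases. Theorem 2, applied to smooth approximations of the absolute value, gives the same limit for $(H+\Gamma)/\sigma$.

Let $N$ and $\hat N$ be the eigenvalue counting functions of $H$ and $(H+\Gamma)/\sigma$. For fixed $\delta>0$, the function
$$E\longmapsto-\frac{n\eta_0}\pi\operatorname{Im}\big[2T_E(i\delta)-T_E(2i\delta)\big]$$
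is the convolution of $\hat N-N$ with the probability density $6/\{\pi(1+x^2)(4+x^2)\}$, scaled to width $\delta\eta_0$. This density has a finite first moment. The convolution therefore changes each counting function by at most $Cn\delta\eta_0$ in $L^1$. Letting $n\to\infty$ and then $\delta\to0$ gives
$$\mathbb E\int_{-2+\tau}^{2-\tau}|\hat N-N|\,dE=o(n\eta_0).$$
The integral is the sum of the distances between corresponding eigenvalues, clipped to $[-2+\tau,2-\tau]$. Since $\tau$ is arbitrary,
$$\frac1n\sum_a\mathbb E\min\Big\{1,\ \frac{|\hat\lambda_a/\sigma-\lambda_a|}{\eta_0}\Big\}\longrightarrow0. \tag{19}$$
This proves the eigenvalue assertion in (i).

*Step 3: the diagonal overlaps.* In case (ii), (19) gives
$$\mathbb E\Omega_n\le\mathbb E\nu_n(|y|\le\delta)+o(1)$$
for every $\delta>0$. The limiting measure gives no mass to $\{y=0\}$, so $\mathbb E\Omega_n\to0$.

In case (i), call $c$ good if $|\hat\lambda_c/\sigma-\lambda_c|\le\delta/n$ and no other oracle eigenvalue lies within $2\delta/n$ of $\lambda_c$. By (19) and Lemma 4(b), the expected fraction of indices that are not good is at most $C\delta^2+o(1)$. For good $c$, every term in
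$$1-(u_c^\top\hat u_c)^2=\sum_{a\ne c}(u_a^\top\hat u_c)^2$$
has $|y|>\delta$. Therefore
$$\mathbb E(1-\Omega_n)\le\mathbb E\nu_n(|y|>\delta)+C\delta^2+o(1).$$
The first term tends to zero by Step 1. Letting $\delta\to0$ completes the proof. $\square$

## References

1. Allez, R. and Bouchaud, J.-P. (2014). Eigenvector dynamics under free addition. *Random Matrices Theory Appl.* **3**.
2. Bao, Z., Erdős, L. and Schnelli, K. (2021). Equipartition principle for Wigner matrices. *Forum Math. Sigma* **9**.
3. Benaych-Georges, F. and Knowles, A. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
4. Benigni, L. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices. arXiv:1711.07103.
5. Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. Ser. B* **78**.
6. Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.
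7. Cacciapuoti, C., Maltsev, A. and Schlein, B. (2015). Bounds for the Stieltjes transform and the density of states of Wigner matrices. *Probab. Theory Related Fields* **163**.
8. Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* **17**.
9. Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. Eigenvector decorrelation for random matrices. arXiv:2410.10718.
10. Cipolloni, G., Erdős, L. and Schröder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.* **388**.
11. Dyson, F. J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. *J. Math. Phys.* **3**.
12. Erdős, L., Yau, H.-T. and Yin, J. (2012). Bulk universality for generalized Wigner matrices. *Probab. Theory Related Fields* **154**.
13. He, Y., Knowles, A. and Rosenthal, R. (2018). Isotropic self-consistent equations for mean-field random matrices. *Probab. Theory Related Fields* **171**. arXiv:1611.05364.
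14. Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: First steps. *Social Networks* **5**.
15. Hu, J., Chen, D. and Zhu, J. (2026). From simple to composite perturbations: A unified decomposition framework for stochastic block models. arXiv:2604.06445.
16. Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* **37**.
17. Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* **44**.
18. Simons, B. D. and Altshuler, B. L. (1993). Universal velocity correlations in disordered and chaotic systems. *Phys. Rev. Lett.* **70**.
19. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.
20. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
21. Wang, Z. and Yao, J. Central limit theorem for linear spectral statistics of block-Wigner-type matrices. arXiv:2110.12171.
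22. Wu, Q. and Hu, J. (2024). A spectral based goodness-of-fit test for stochastic block models. *Statist. Probab. Lett.* **209**.
23. Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
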